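\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact rates of strong approximation\\ for the $p$-fold integrated empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Koml\'os--Major--Tusn\'ady theorem approximates the empirical process, and hence its $p$-fold integral, by a Gaussian process with error $n^{-1/2}\log n$. We show that each integration gains a factor $n^{-1/2}$. The exact rate is $n^{-(p+1)/2}$ in probability, and the threshold for almost sure approximation is $n^{-(p+1)/2}(\log\log n)^{p/2}$. The least probability, over all couplings, that the error exceeds $xn^{-(p+1)/2}$ converges to $2\Phi(\kappa x^{-1/p})-1$, and we compute $\kappa$ for the Cram\'er--von Mises norm. In dimension $d$, the exact rate for a class of functions of smoothness $s>d$ is $n^{-s/(2d)}$. We give applications to tests and to kernel density estimators.
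\end{abstract}

\section{Introduction}

Let $U_1,U_2,\dots$ be independent random variables, uniform on $[0,1]$. Denote by $\mathbb U_n$ the empirical distribution function of the first $n$ of them, and by $\beta_n(u):=\sqrt n\,(\mathbb U_n(u)-u)$ the uniform empirical process. We write $\I f(u):=\int_0^u f(v)\,dv$.

\begin{definition}\label{def}
For an integer $p\geq1$, the $p$-fold integrated empirical process is
$$
\widetilde\beta_n^{(p)}(u):=\I^p\beta_n(u)=\frac1{p!}\int_0^1(u-v)_+^p\,d\beta_n(v)
\quad\text{for}\quad u\in[0,1].
$$
\end{definition}

For a sample with continuous distribution function $F$, this amounts to integrating the empirical process $p$ times against $dF$. Tests based on integrated empirical processes were studied by \cite{HN}, \cite{La} and, more recently, \cite{HK}.

The rate at which such processes can be approximated by Gaussian ones is the subject of \cite{ABL}. They work mainly with integrals against $d\mathbb U_n$, and deduce the rate $n^{-1/2}\log n$ from the theorem of \cite{KMT} [KMT]. Their process has jumps of order $n^{-1/2}$, so this power of $n$ cannot be improved. The process of Definition~\ref{def}, which appears in their Section~7, becomes smoother as $p$ grows. We ask how much this smoothness is worth.

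To our knowledge, the existing bounds stop at $n^{-1/2}$, whatever the smoothness. The KMT theorem gives $n^{-1/2}\log n$ for every $p$. In Hilbert norms, \cite{Ru} obtains $n^{-1/2}$ in quadratic mean. For classes of functions on $[0,1]^d$, the Haar expansions of \cite{Ko} and \cite{Ri} were refined by \cite{CY}, who reach $n^{-1/d}\sqrt{\log n}+n^{-1/2}\log n$ for Lipschitz classes of VC type. They point out that further progress would call for projections of higher order, for which no coupling was available.

Our aim is to find the exact rate, which is far below $n^{-1/2}$. First, we show that it is $n^{-(p+1)/2}$ in probability, with no logarithm, and we find the limit of the optimal failure probability on this scale (Theorem~\ref{limit}). Second, we determine the almost sure threshold, in which an iterated logarithm appears (Theorem~\ref{onedim}). Third, we prove both rates in every dimension, for general smooth classes and for any density bounded above and below (Theorems~\ref{prob} and~\ref{as}). All lower bounds hold for arbitrary couplings.

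Here is the reason for the exponent. Cut $[0,1]$ into $K$ cells. A normalized linear statistic of one cell has skewness of order $\sqrt{K/n}$, so the $K$ cells together distinguish the sample from Gaussian noise only when $K\gtrsim\sqrt n$. On scales longer than $n^{-1/2}$ the two processes can therefore be made to coincide. On shorter scales the skewness has to be removed by a displacement, of order $n^{-1/2}$ for $\beta_n$. Integrating this displacement $p$ times over a length $n^{-1/2}$ gives $n^{-(p+1)/2}$.

Several ingredients of the proof are borrowed. The dyadic scheme is that of KMT, and its vector form is due to \cite{Ei}. We run it in piecewise polynomial bases like those of \cite{Al}. Polynomial corrections of a Gaussian vector go back to Cornish and Fisher; see \cite{Da} for Edgeworth expansions in dyadic couplings. That about $\sqrt n$ smoothed multinomial counts are close to Gaussian in total variation is known from \cite{Ca} and \cite{Ou}. \cite{BCLZ} combine such smoothing with quantile transforms in the theory of equivalent experiments, and \cite{KKM} use total variation bounds to make Markov processes agree on a grid. What is new is the division of the skewness, at each scale, between a bounded displacement and a change of measure, and the proof that the best division is optimal among all couplings.

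Section~\ref{sec2} contains the results for $\widetilde\beta_n^{(p)}$, Section~\ref{sec3} their multivariate form, and Section~\ref{sec4} some applications. The proofs of the theorems are gathered in Section~\ref{sec5}.

\section{Strong approximation}\label{sec2}

\subsection{Some processes}

For a Brownian bridge $\B$, set $\widetilde\B^{(p)}:=\I^p\B$. Let $\|\cdot\|_q$ be the norm of $L^q[0,1]$, and let $\Phi$ be the standard normal distribution function. The optimal failure probability at accuracy $\eps$ is
$$
\pi_n^{(p,q)}(\eps):=\inf\PP\big\{\|\widetilde\beta_n^{(p)}-\widetilde\B^{(p)}\|_q>\eps\big\},
$$
where the infimum is over all couplings of the sample with a Brownian bridge. A \emph{sequence of bridges} is any sequence of Brownian bridges $\B_n$ defined on the same probability space as $U_1,U_2,\dots$. This space may be enlarged as needed.

\subsection{Brownian approximation}

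\begin{theorem}\label{limit}
Let $p\geq1$ and $2\leq q\leq\infty$. There is a constant $\kappa_{p,q}\in(0,\infty)$ such that, for every $x>0$,
$$
\lim_{n\to\infty}\pi_n^{(p,q)}\big(xn^{-(p+1)/2}\big)=2\Phi\big(\kappa_{p,q}\,x^{-1/p}\big)-1 .
$$
If $A_p$ denotes the area of $\{(u,v)\in\mathbb R^2:u^{2p+2}+v^{2p+2}+(u+v)^{2p+2}\leq1\}$, then
$$
\kappa_{p,2}=\frac{\sqrt p}2\left(\frac{A_p}{24\pi(p+1)^2\sin\frac{\pi}{p+1}}\right)^{(p+1)/(2p)} .
$$
In particular, $\kappa_{1,2}=1/(96\sqrt6)$.
\end{theorem}

A variational formula for every $\kappa_{p,q}$ is given in Subsection~\ref{seclimit}.

\begin{theorem}\label{onedim}
Let $p\geq1$ and $r_n:=n^{-(p+1)/2}(\log\log n)^{p/2}$.
\begin{enumerate}
\item[(a)] There is a sequence of bridges with $\|\widetilde\beta_n^{(p)}-\widetilde\B_n^{(p)}\|_\infty=O_{\PP}(n^{-(p+1)/2})$.
\item[(b)] If $x_n\to\infty$, there is a sequence of bridges with $\|\widetilde\beta_n^{(p)}-\widetilde\B_n^{(p)}\|_\infty=o(x_nr_n)$ a.s.
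\item[(c)] Every sequence of bridges satisfies $\limsup_n\|\widetilde\beta_n^{(p)}-\widetilde\B_n^{(p)}\|_1/r_n>0$ a.s.
\end{enumerate}
\end{theorem}

\begin{remark}
The mean error of any coupling is at least $cn^{-1/2}$, by (\ref{ZZ}) and (\ref{sinZ}) with $K$ fixed. The rates above therefore cannot be reached through an exponential inequality or a bound in mean. Nor do they have a counterpart for a Kiefer process: $\sqrt n\,\widetilde\beta_n^{(p)}(1)$ is a random walk with bounded steps, and it cannot stay within bounded distance of a Gaussian walk.
\end{remark}

\section{Smooth classes in several dimensions}\label{sec3}

Let $X_1,X_2,\dots$ be independent with law $P$ on $[0,1]^d$. We assume only that $P$ has a density bounded above and away from zero. Put $\G_nf:=n^{-1/2}\sum_{i\leq n}(f(X_i)-Pf)$. A bridge is now a centered Gaussian process $\B$, linear in $f$, with the covariance of $\G_n$.

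Fix a real number $s>d$ and set
$$\theta:=s/d-1>0.$$
Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $\mathcal D_m$ be the partition of $[0,1]^d$ into $m^d$ equal cubes. For a cube $J$, put $\omega_J(f):=\inf_{g\in\mathcal P}\sup_{\bar J}|f-g|$. We use two classes of functions.
\begin{itemize}
\item $\mathcal F_s$ consists of the continuous $f$ with $|f|\leq1$ and $\sum_{J\in\mathcal D_m}\omega_J(f)\leq m^{d-s}$ for all $m\geq1$.
\item $\mathcal H_s$ consists of the $f\in C_c^\infty((0,1)^d)$ whose derivatives of order at most $k:=\lceil s\rceil-1$ are bounded by $1$, and whose derivatives of order $k$ are $(s-k)$-H\"older with constant $1$.
\end{itemize}
The class $\mathcal F_s$ is compact for the uniform norm. The bridge has a continuous version on it, by the estimate that gives (\ref{tail}) below.

\begin{definition}
A seminorm on linear functionals has order $s$ if, for some constants $c,C>0$,
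$$c\sup_{f\in\mathcal H_s}|e(f)|\leq\|e\|\leq C\sup_{f\in\mathcal F_s}|e(f)|.$$
\end{definition}

The supremum over the H\"older ball of smoothness $s$ has order $s$. For integer $s$, so has the supremum over the unit ball of any Sobolev space $W^{s,q}$, because $\omega_J(f)\leq Cm^{d-s}\int_J|\nabla^sf|$.

For $d=1$, each norm $\|\widetilde\beta_n^{(p)}-\widetilde\B^{(p)}\|_q$ with $1\leq q\leq\infty$ has order $s=p+1$, so that $\theta=p$. Indeed, $(u-\cdot)_+^p/p!$ is a polynomial on all cells but one, and hence belongs to $\mathcal F_{p+1}$. Conversely, $|\G_nf-\B f|=|\int f^{(p+1)}(\widetilde\beta_n^{(p)}-\widetilde\B^{(p)})|$ for $f\in\mathcal H_{p+1}$. Theorem~\ref{onedim} is thus a special case of the results below.

Fix a seminorm of order $s$, and let $\pi_n(\eps):=\inf\PP\{\|\G_n-\B\|>\eps\}$, the infimum being over all couplings. Constants $c,C>0$ depend only on $d$, $s$, the seminorm and the bounds on the density.

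\begin{theorem}\label{prob}
For $n\geq C$ and $0<x\leq cn^{\theta/2}$,
$$
c\min\big(1,x^{-1/\theta}\big)\leq\pi_n\big(xn^{-s/(2d)}\big)\leq Cx^{-1/\theta}.
$$
\end{theorem}

The coupling in this upper bound depends on $x$. A single coupling suffices for tightness.

\begin{corollary}\label{tight}
There is a sequence of bridges with $\|\G_n-\B_n\|=O_{\PP}(n^{-s/(2d)})$. There is none with $\|\G_n-\B_n\|=o_{\PP}(n^{-s/(2d)})$.
\end{corollary}

\begin{theorem}\label{as}
Let $r_n:=n^{-s/(2d)}(\log\log n)^{\theta/2}$. For every $x>0$,
$$
\exp\big(-Cx^{-1/\theta}\big)\leq\sup\PP\Big\{\limsup_{n\to\infty}\frac{\|\G_n-\B_n\|}{r_n}\leq x\Big\}\leq\exp\big(-cx^{-1/\theta}\big),
$$
where the supremum is over all sequences of bridges. Moreover, if $x_n\to\infty$, there is a sequence of bridges with $\|\G_n-\B_n\|=o(x_nr_n)$ a.s.
\end{theorem}

\section{Statistical applications}\label{sec4}

Theorem~\ref{prob} with $x=cn^{\theta/2}$ gives $\pi_n(cn^{-1/2})\leq Cn^{-1/2}$. This yields an analogue, without the logarithm, of Corollary~2.4 of \cite{ABL}.

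\begin{corollary}
If $\Upsilon$ is Lipschitz for a seminorm of order $s>d$, and $\Upsilon(\B)$ has a bounded density, then
$\sup_t|\PP\{\Upsilon(\G_n)\leq t\}-\PP\{\Upsilon(\B)\leq t\}|=O(n^{-1/2})$.
\end{corollary}

For the two-sample problem, let $P_m^1$ and $P_n^2$ be the empirical measures of two independent samples from $P$. We apply Corollary~\ref{tight} to each sample independently.

\begin{corollary}
There are bridges $\B_{m,n}$ such that
$$\Big\|\sqrt{\tfrac{mn}{m+n}}\,(P_m^1-P_n^2)-\B_{m,n}\Big\|=O_{\PP}\big(\min(m,n)^{-s/(2d)}\big).$$
\end{corollary}

For $d=1$ and $s=p+1$, this covers the $p$-fold Lebesgue integral of the difference of the two empirical distribution functions, on which tests of stochastic dominance are based.

Finally, let $\mathcal K\in C_c^\infty(\mathbb R^d)$ and $f_{x,h}:=h^{-d/2}\mathcal K((x-\cdot)/h)$. Then $\G_nf_{x,h}$ is the centered and normalized kernel density estimator. For every $s>d$ and $h\leq1$ we have $c_sh^{s-d/2}f_{x,h}\in\mathcal F_s$. Theorem~\ref{as} therefore bounds the error by $n^{o(1)}(nh^d)^{-1/2}(\sqrt n\,h^d)^{-\theta}$, with $\theta$ as large as we please.

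\begin{corollary}
For all $\eps,A>0$ there is a sequence of bridges such that, a.s.,
$$\sup\big\{|\G_nf_{x,h}-\B_nf_{x,h}|:\ x\in\mathbb R^d,\ n^{-1/2+\eps}\leq h^d\leq1\big\}=O(n^{-A}).$$
\end{corollary}

\section{Mathematical developments}\label{sec5}

Throughout, $n$ is large and $\varphi$ is the standard normal density in the relevant dimension. We put $\lambda:=(\log n)^{2/3}$. Thus $e^{C\lambda}=n^{o(1)}$, while $e^{-c\lambda^2}$ is smaller than every power of $1/n$. The cubes $J$ in the lemmas all satisfy
$$T_J:=nP(J)\geq cT_*,\qquad\text{where } T_*:=n^{\theta/(4+4\theta)}.$$

\subsection{Some bounds for local moments}

Let $P_J$ be $P$ conditioned on $J$. Let $\bp_J$ be a vector whose entries form an orthonormal basis of $\mathcal P$ in $L^2(P_J)$, the first entry being $1$. Since $P_J$ is comparable to the uniform law, $|\bp_J|\leq C$ on $\bar J$. The orthogonal projection $\Pi_J$ onto $\mathcal P$ therefore satisfies
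\begin{equation}\label{proj}
\sup_{\bar J}|f-\Pi_Jf|\leq C\omega_J(f).
\end{equation}
Define $Y_J:=P(J)^{-1/2}\G_n(\bp_J1_J)$, and define $Y_J'$ in the same way from $\B$. The \emph{count} of a vector $y$ attached to $J$ is $T_J+\sqrt{T_J}\,y_1$. The count of $Y_J$ is the number of observations in $J$. Set
$$H_J(y):=\frac16\int\big\{(y\cdot\bp_J)^3-3|\bp_J|^2\,y\cdot\bp_J\big\}\,dP_J .$$

\begin{lemma}\label{llt}
Replace the sample by a Poisson process of intensity $nP$, centered by $nP$, and write $T=T_J$. Let $\mathfrak m_J$ be $T^{-1/2}$ times Lebesgue measure on the hyperplanes of integer count. On $\{|y|\leq2\lambda\}$, the law of $Y_J$ has $\mathfrak m_J$-density
$$\varphi(y)\exp\big\{T^{-1/2}H_J(y)+O\big(T^{-1}(1+|y|)^4\big)\big\}.$$
\end{lemma}

\begin{proof}
Let $\Lambda(a):=\int(e^{a\cdot\bp_J}-1-a\cdot\bp_J)\,dP_J$, with Legendre transform $\Lambda^*$. Put $z=y/\sqrt T$, solve $\nabla\Lambda(a)=z$, and multiply the intensity on $J$ by $e^{a\cdot\bp_J}$. Under the tilted law $Y_J$ has mean $y$. The count $N$ of $y$ then has probability $(2\pi N)^{-1/2}(1+O(1/T))$. Given this count, the other coordinates form a sum of $N$ independent bounded vectors with a common law $\nu$. We need the density of this sum at its mean.

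Let $\nu_0$ be the law of the nonconstant monomials of degree less than $s$ at a uniform point of $[0,1]^d$. After an affine map of bounded distortion, $c\nu_0\leq\nu\leq C\nu_0$. The van der Corput estimate for polynomial phases \citep[Proposition~2.1]{SW} gives $|\hat\nu_0(t)|\leq C|t|^{-1/s}$. The lower comparison then yields $|\hat\nu(t)|\leq1-c\min(|t|^2,1)$. The upper comparison, with Plancherel's identity for $\nu^{*k}$, yields $\int|\hat\nu|^{2k}\leq C$ for a fixed large $k$.

Fourier inversion now gives the normal value for the density at the mean, with a uniform relative error $O(1/T)$. The term of order $T^{-1/2}$ is odd and integrates to zero. Undoing the tilt, we find the $\mathfrak m_J$-density
$$\det\big(2\pi\nabla^2\Lambda(a)\big)^{-1/2}e^{-T\Lambda^*(z)}\big(1+O(1/T)\big).$$
It remains to insert $\Lambda^*(z)=\frac12|z|^2-\frac16\int(z\cdot\bp_J)^3dP_J+O(|z|^4)$ and $\log\det\nabla^2\Lambda(a)=\int|\bp_J|^2z\cdot\bp_J\,dP_J+O(|z|^2)$.
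\end{proof}

\paragraph{Splitting.} Divide $J$ into $k^d$ equal cubes $I$, with $k$ fixed. Polynomials on $J$ are piecewise polynomials, so an orthogonal change of coordinates turns $(Y_I)_I$ into $Z_J=(Y_J,W_J)$. We call $W_J$ the detail vector and write $z=(y,w)$. For a bridge, the detail vectors $W_J'$ of successive splits are independent and standard normal. They are also independent of the vectors $Y'_J$ of the initial partition. Put
$$H_J^+(z):=\sum_I(T_J/T_I)^{1/2}H_I(y_I).$$
Both $H_J^+$ and $H_J$ are $\frac16$ times the $P_J$-integral of a Wick cube, so $\int H_J^+(y,w)\varphi(w)\,dw=H_J(y)$. For a field $\bu(z)$ with values in the $w$-space, let $\delta\bu:=w\cdot\bu-\operatorname{div}_w\bu$. Then $\int\delta\bu\,\varphi(w)\,dw=0$.

\paragraph{Rounding.} Choose a spanning tree of the graph in which two cubes $I$ are adjacent when they share a face. For each edge $e=(I,I')$, choose a point $x_e$ of that face. The \emph{dipole} $a_e$ is the vector with block $T_I^{-1/2}\bp_I(x_e)$ at $I$, block $-T_{I'}^{-1/2}\bp_{I'}(x_e)$ at $I'$, and zeros elsewhere. Adding $a_e$ transfers an observation located at $x_e$ from $I'$ to $I$, and leaves $y$ unchanged.

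If the total count of $z$ is an integer, there are unique $\eps_e\in[-\frac12,\frac12)$ such that $[z]:=z+\sum\eps_ea_e$ has an integer count in every $I$. For fixed $y$, Lebesgue measure in $w$ factors as $\mathfrak m\otimes d\eps$, where $\mathfrak m$ is translation invariant on the set of integer counts. Rounding sends a density $\psi$ to the $\mathfrak m$-density $\int\psi(w+\sum\eps_ea_e)\,d\eps$.

Let $\nu_y$ be the law of $W_J$ given $Y_J=y$. It is the same for the sample and for the Poisson process. Let $\bar\nu_y$ be $\nu_y$ conditioned on $\{|w|\leq\lambda\}$. The constants in the next lemma may depend on $k$.

\begin{lemma}\label{split}
Let $|y|\leq\lambda$ have integer count, and write $T=T_J$.
\begin{enumerate}
\item[(a)] If $\psi$ is locally Lipschitz and $|\psi|+|\nabla\psi|\leq e^{A|w|}$, then $\int\psi\,d\bar\nu_y=\int\psi\varphi+O_A(T^{-1/2}e^{|y|})$.
\item[(b)] Let $\bu$ be a smooth field with $\|\bu\|_{C^2}\leq(\log n)^3$. Put
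$$g_J:=\delta\bu-H_J^++H_J,\qquad b_J(y):=\log\int e^{g_J/\sqrt T}\,d\bar\nu_y .$$
There is a function $W^*$ of $y$ and of a standard normal vector $W'$ such that $(y,W^*)$ has integer counts,
\begin{equation}\label{move}
W^*=W'+T^{-1/2}\bu(y,W^*)+\sum\eps_ea_e+O(T^{-3/4}),\qquad|\eps_e|\leq\tfrac12,
\end{equation}
and, on $\{|w|\leq\lambda\}$, the law of $W^*$ is at least $(1-n^{-3})\exp\{T^{-1/2}g_J-b_J(y)\}\,\nu_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{llt}, the $\mathfrak m$-density of $\bar\nu_y$ is proportional to
\begin{equation}\label{cond}
\varphi(w)\exp\big\{T^{-1/2}H_J^+(z)+O\big(T^{-1}(1+|z|)^4\big)\big\}.
\end{equation}
Since $|a_e|\leq CT^{-1/2}$, we have $\int\psi\varphi\,d\mathfrak m=\int\psi\varphi\,dw+O_A(T^{-1/2})$. This proves (a).

The map $\tau(w):=w+T^{-1/2}\bu(y,w)$ is a diffeomorphism. For $|w|\leq2\lambda$, the vector $\tau(W')$ has density
$$\varphi(w)\exp\big\{T^{-1/2}\delta\bu+O(T^{-1}n^{o(1)})\big\}.$$
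On the ball $\{|w|\leq\lambda\}$, the same expression gives the $\mathfrak m$-density of the law $\nu'$ of $[\tau(W')]$, because the terms linear in $\eps$ average to zero. This ball has $\nu'$-mass at least $1-n^{-3}$.

Let $\nu''$ be the probability measure that equals $\nu'$ off the ball and is proportional to $e^{g_J/\sqrt T}\bar\nu_y$ on it. It satisfies the required lower bound. By (\ref{cond}), $\nu''=\vartheta\nu'$ with $|\log\vartheta|\leq\eta:=T^{-3/4}$.

Transform $W'$ by successive conditional quantiles into a vector $V$ with density $\vartheta([\tau(w)])\varphi(w)$. Each one-dimensional conditional density of $V$, and hence each conditional tail, is within a factor $e^{2\eta}$ of the normal one. The slope of $\log(1-\Phi)$ is at most $-c$ on $[-1,\infty)$, and the left tail is symmetric. Therefore $|V-W'|\leq C\eta$. The vector $W^*:=[\tau(V)]$ has law $\nu''$ and satisfies (\ref{move}).
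\end{proof}

\paragraph{The standard field.} Take $k=2$. Expanding in Hermite polynomials of $w$, we can write
\begin{equation}\label{vJ}
H_J^+-H_J=\delta\bv_J,
\end{equation}
where $\bv_J$ is a polynomial field of degree two with bounded coefficients. Let $\chi_0$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. The \emph{standard field of radius} $R\in[1,C\log n]$ is $\bu(z):=\chi_0(z/R)\bv_J(z)$. For this field $g_J$ vanishes when $|z|\leq R$, and
\begin{equation}\label{std}
|\bu|\leq CR^2,\qquad|g_J|+|\nabla g_J|\leq Ce^{2|z|-R},\qquad b_J(y)\leq CT_J^{-1}e^{4|y|-R}.
\end{equation}
The last bound follows from Lemma~\ref{split}(a), from $\int g_J\varphi\,dw=0$, and from $e^t\leq1+t+t^2$ for $|t|\leq1$. Note that $H_J$ and $g_J$ do not depend on $n$.

\begin{lemma}\label{fluct}
Let $\mathcal D_{m'}$ have $K'\geq C$ cubes, and put $\mu':=K'/\sqrt n$. Let $\psi_J$ be locally Lipschitz functions, independent of $n$, with $|\psi_J|+|\nabla\psi_J|\leq e^{A|z|}$. Set
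$$S(n):=K'^{-1/2}\sum_{J\in\mathcal D_{m'}}\Big(\psi_J(Z_J)-\int\psi_J\varphi\Big).$$
Then $\E|S(n)|\leq C_A(1+\mu')$. If $K'\geq N^{1/4}$, then with probability at least $1-(\log N)^{-3}$,
$$|S(n)|\leq C_A\big(\mu'+\sqrt{\log\log N}\big)\quad\text{for all } N\leq n<2N .$$
\end{lemma}

\begin{proof}
Divide the cubes into a bounded number of groups of $P$-mass at most $\frac12$, and treat each group separately. The part of an $n$-sample that falls in such a group has a law at most $C$ times that of the corresponding Poisson process. This follows by conditioning the process on having $n$ points in all. We may therefore work with the Poisson process, for which the $Z_J$ are independent and have bounded exponential moments.

As in Lemma~\ref{split}(a), each summand has mean $O(T_J^{-1/2})$. So $S(n)$ has mean $O(\mu')$ and bounded variance, which proves the first claim.

Truncation at $|Z_J|\leq\lambda$ has a negligible effect, and it makes each normalized summand smaller than $N^{-1/10}$. Bernstein's inequality then gives the second claim at $O(\log N)$ values of $n$, spaced $N/\log N$ apart. For $0\leq n'-n\leq N/\log N$, replace the first $n$ and the next $n'-n$ observations by independent Poisson processes. The change in $Z_J$ has $L^4$ norm $O((\log N)^{-1/2})$. Hence $S(n')-S(n)$ has mean $O(\mu')$ and variance $O(1/\log N)$. By Bernstein's inequality it exceeds $C_A(1+\mu')$ in absolute value with probability at most $N^{-3}$. A union bound completes the proof.
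\end{proof}

\subsection{The coupling}\label{construction}

Start from $\mathcal D_m$, with $K:=m^d$ and $C\leq K\leq\sqrt n$, and put $\mu:=K/\sqrt n$. Split each cube into $k^d$ cubes, and thereafter into $2^d$. Stop at the first partition $\mathcal D_{m_*}$ with $nm_*^{-d}\leq T_*$. For each split, choose a field as in Lemma~\ref{split}(b). Let $\mathbf Y$ be the array of all the resulting vectors $Y_J$ and $W_J$. Let $\mathcal G$ be the set of arrays whose entries all have norm at most $\lambda$. By Bernstein's inequality, $\PP\{\mathbf Y\notin\mathcal G\}\leq n^{-2}$.

We first build an imitation $\mathbf Y^*$ of this array from a bridge. Using a spanning tree of $\mathcal D_m$, round $(Y_J')_{J\in\mathcal D_m}$ to obtain $(Y_J^*)_{J\in\mathcal D_m}$. The vector $(Y'_J)$ is standard normal, conditioned on having total count $n$. So $(Y_J^*)$ has the following density with respect to $\bigotimes\mathfrak m_J$, on the set of total count $n$:
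$$\sqrt{2\pi n}\int\varphi\Big(y+\sum\eps_ea_e\Big)d\eps\ \geq\ \sqrt{2\pi n}\,\varphi(y)\exp\Big(-\frac1{24}\sum|a_e|^2\Big).$$
The inequality is Jensen's. The density of $(Y_J)$ is the product of the densities in Lemma~\ref{llt}, multiplied by $e^nn!/n^n=\sqrt{2\pi n}(1+O(1/n))$.

Next, proceed from coarse to fine. Obtain $W_J^*$ from $(Y_J^*,W_J')$ by Lemma~\ref{split}(b), or by plain rounding if $|Y_J^*|>\lambda$. For the sample, the detail vectors of one partition are independent given the coarser data, with laws $\nu_{Y_J}$. Multiplying the density bounds, we find that $\mathrm{Law}(\mathbf Y^*)\geq L\cdot\mathrm{Law}(\mathbf Y)$ on $\mathcal G$, where
\begin{equation}\label{L}
\log L:=-\sum_{J\in\mathcal D_m}\Big\{\frac{H_J(Y_J)}{\sqrt{T_J}}+\frac{Ce^{|Y_J|}}{T_J}\Big\}
+\sum_{J\text{ split}}\Big\{\frac{g_J(Z_J)}{\sqrt{T_J}}-b_J(Y_J)\Big\}.
\end{equation}

Now take the sample and an independent variable $U$, uniform on $[0,1]$. Call $\{\mathbf Y\in\mathcal G,\ U\leq L\}$ the event of \emph{success}. On success put $\mathbf Y^*=\mathbf Y$. Otherwise draw $\mathbf Y^*$ from the remaining part of its law. Finally, draw $\B$ from its conditional law given $\mathbf Y^*$. Then $\B$ is exactly a bridge.

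On success, we bound $\sqrt n(\G_n-\B)f$ for $f\in\mathcal F_s$ by expanding $f$ along the successive piecewise polynomial projections.

The projection on $\mathcal D_m$ contributes $\sum_e\eps_e(\Pi_If-\Pi_{I'}f)(x_e)$. Since $f$ is continuous at $x_e$ and the tree has degree at most $2d$, (\ref{proj}) gives
\begin{equation}\label{dip}
\Big|\sum_e\eps_e(\Pi_If-\Pi_{I'}f)(x_e)\Big|\leq C\sum_I\omega_I(f).
\end{equation}

The split of $J$ contributes $\sqrt{T_J}\,c_J(f)\cdot(W_J-W_J')$, where $c_J(f)$ is the vector of detail coefficients of $f$ in $L^2(P_J)$ and $|c_J(f)|\leq\omega_J(f)$. For the standard field of radius $R$, (\ref{move}) and (\ref{std}) bound this by
\begin{equation}\label{det}
CR^2\omega_J(f).
\end{equation}

For the remainder beyond $\mathcal D_{m_*}$, we treat the two processes separately. On $\mathcal G$ the counts in $\mathcal D_{m_*}$ are $O(T_*)$, so the sample contributes at most $CT_*m_*^{d-s}$. For the bridge, continue the dyadic splitting indefinitely. Except with probability $n^{-2}$, we have $|W_J'|\leq C\sqrt{\log(nm')}$ for all $J\in\mathcal D_{m'}$ and all $m'=2^jm_*$. The bridge then contributes at most $C\sum_{m'}(nm'^{-d}\log(nm'))^{1/2}m'^{d-s}$. Both contributions are bounded by
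\begin{equation}\label{tail}
CT_*(T_*/n)^\theta=Cn^{-3\theta/4}.
\end{equation}

\subsection{Proof of the upper bounds in Theorems \ref{prob} and \ref{as}}

Take $k=2$, and use the standard field of radius $R_j:=4d(j+1)$ on $\mathcal D_{2^jm}$. By (\ref{dip})--(\ref{tail}), on success and outside an event of probability $n^{-2}$,
\begin{equation}\label{err}
\|\G_n-\B\|\leq Cn^{-1/2}K^{-\theta}=C\mu^{-\theta}n^{-s/(2d)}.
\end{equation}
Consider a partition with $K'=\mu'\sqrt n$ cubes and standard radius $R$. By (\ref{std}), its contribution to (\ref{L}) is at least
\begin{equation}\label{gen}
-Ce^{-R}\mu'\big(\mu'+|S_1(n)|+|S_2(n)|\big),
\end{equation}
where $S_1$ and $S_2$ are sums as in Lemma~\ref{fluct}, formed from $ce^R(K'P(J))^{-1/2}g_J$ and from $ce^{4|y|}$. The first sum in (\ref{L}) obeys the same bound with $R=0$.

Here $\mu'=2^{dj}\mu$, and $\sum_j4^{dj}e^{-R_j}<\infty$. Since $(1-L)_+\leq(\log L)_-$, Lemma~\ref{fluct} shows that success has probability at least $1-C\mu$. Choose the least $m$ for which the right side of (\ref{err}) is at most $xn^{-s/(2d)}$. This gives the upper bound in Theorem~\ref{prob}; if this choice has $\mu>1$, the bound is trivial.

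For Theorem~\ref{as}, carry out the construction for every $n$ with \emph{the same} variable $U$. Fix $a>0$. On each block $N\leq n<2N$, with $N$ a power of $2$, keep $m$ constant and such that $\mu\asymp a/\sqrt{\log\log N}$. There are $O(\log N)$ partitions. By (\ref{gen}), the second part of Lemma~\ref{fluct} and the Borel--Cantelli lemma, almost surely $\mathbf Y\in\mathcal G$ and $\log L\geq-Ca$ for all large $n$.

On $\{U<e^{-Ca}\}$, success thus occurs for all large $n$, and (\ref{err}) gives $\|\G_n-\B_n\|\leq Ca^{-\theta}r_n$ eventually. The choice $a=Cx^{-1/\theta}$ proves the left inequality of the theorem. If instead $a$ tends to zero slowly with $N$, then success occurs eventually with probability one. This proves the last assertion. \qed

\subsection{Proof of the lower bounds in Theorems \ref{prob} and \ref{as}}

We need a standard expansion. Let $\eta,\eta_1,\eta_2,\dots$ be independent copies of a bounded centered vector. Let $\zeta$ be an independent normal vector with the same mean and covariance. For $T/2\leq N\leq2T$, put $\xi:=T^{-1/2}\sum_{i\leq N}\eta_i$ and $\epsilon:=T^{-1/2}+|N/T-1|$. For $G$ with six bounded derivatives, $\E G(\xi)=\E G(\zeta)+O(\epsilon)$. If $G$ is odd, then
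\begin{equation}\label{lind}
\E G(\xi)=\frac1{6\sqrt T}\big\{\E(\eta\cdot\nabla)^3G(\zeta)+O(\epsilon)\big\}.
\end{equation}
Both statements follow by replacing the summands one at a time by normal ones. For (\ref{lind}), expand to the fourth order, and repeat the replacement in each term of order three.

For $J\in\mathcal D_m$, choose a smooth $\phi_J$, supported inside $J$, with derivatives of order $i$ bounded by $C_im^i$, and with
$$P_J\phi_J=0,\qquad P_J\phi_J^2=1,\qquad P_J\phi_J^3\geq c.$$
One may normalize a narrow bump minus a multiple of a wide bump with disjoint support. Put $\xi_J:=P(J)^{-1/2}\G_n\phi_J$ and $\Xi:=-K^{-1/2}\sum_J\sin\xi_J$. Define $\xi_J'$ and $\Xi'$ in the same way from $\B$. The $\xi_J'$ are independent and standard normal. Since $cm^{-s}\sum\pm\phi_J\in\mathcal H_s$ for every choice of signs, any coupling satisfies
\begin{equation}\label{ZZ}
|\Xi-\Xi'|\leq CK^{1+\theta}\|\G_n-\B\|=C\mu^{1+\theta}n^{s/(2d)}\|\G_n-\B\|.
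\end{equation}

Let $K\geq C$ and $\mu\leq c$. Except with probability $n^{-2}$, every count is within $T_J^{2/3}$ of $T_J$. Given such counts, the $\xi_J$ are independent, so the conditional mean of $e^{i\Xi}$ is a product of $K$ factors. Each factor has real part between $1-1/(2K)$ and $1$. Its imaginary part is positive and of order $(KT_J)^{-1/2}$. To see this, apply (\ref{lind}) to $G(t)=-\sqrt K\sin(K^{-1/2}\sin t)$, which is close to $-\sin t$ together with its derivatives. The product thus has modulus at least $\frac12$ and a positive argument of order $\mu$. Hence
\begin{equation}\label{sinZ}
\E\sin\Xi\geq c\mu,\qquad\text{whereas}\qquad\E\sin\Xi'=0.
\end{equation}
With (\ref{ZZ}), this gives $c\mu\leq Cx\mu^{1+\theta}+2\pi_n(xn^{-s/(2d)})$. Taking $\mu$ to be a small multiple of $\min(1,x^{-1/\theta})$ completes the proof of Theorem~\ref{prob}.

For Theorem~\ref{as}, put $n_i:=2^{i^2}$ and choose partitions with $\mu_i\sim a/\sqrt{\log i}$. Let $\Xi_i$ and $\Xi_i'$ be the above statistics at $n_i$. Let $\widehat\Xi_i$ be obtained from $\Xi_i$ by deleting the first $n_{i-1}$ observations from each sum. The $\widehat\Xi_i$ are independent.

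Condition on the counts of the old and of the new observations. Except with summable probability, $\epsilon=O(4^{-i})$ in (\ref{lind}) for both statistics. The difference $\Xi_i-\widehat\Xi_i$ then has conditional mean and variance $O(4^{-i})$. Therefore $\Xi_i-\widehat\Xi_i=o(\mu_i)$ a.s. Also, $\widehat\Xi_i$ has conditional mean at least $2c_1\mu_i$ for some $c_1>0$, and conditional variance $v^2+O(4^{-i})$, where $v^2:=\E\sin^2\xi_J'$.

Put $p_i:=1-\Phi(\sqrt{\log i})$, so that $\sum p_i=\infty$, and consider
$$E_i:=\{\widehat\Xi_i>v\sqrt{\log i}+2c_1\mu_i\},\qquad E_i':=\{\Xi_i'>v\sqrt{\log i}+c_1\mu_i\}.$$
By the Berry--Esseen theorem and the inequality $1-\Phi(z+t)\leq e^{-zt}(1-\Phi(z))$,
$$\PP(E_i)\geq(1+o(1))p_i,\qquad\PP(E_i')\leq(e^{-ca}+o(1))p_i.$$

Let $\Omega_0$ be the event in the theorem, and let $a$ be a small multiple of $x^{-1/\theta}$. On $\Omega_0$, (\ref{ZZ}) gives $|\Xi_i-\Xi_i'|\leq Cxa^\theta\mu_i\leq c_1\mu_i/2$ for large $i$. So $E_i$ eventually implies $E_i'$. By the strong law for the independent events $E_i$,
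$$\liminf_{j\to\infty}\ \sum_{i\leq j}1_{E_i'}\Big/\sum_{i\leq j}p_i\geq1\quad\text{a.s. on }\Omega_0.$$
Fatou's lemma yields $\PP(\Omega_0)\leq e^{-ca}$, which is the right inequality of the theorem. \qed

\subsection{Proof of Corollary \ref{tight}}

The second claim follows from Theorem~\ref{prob}. For the first, put $\Delta(e,e'):=n^{s/(2d)}\|e-e'\|$ and $\beta:=1/(4+2\theta)$. For every $y\geq1$, some coupling satisfies
\begin{equation}\label{trunc}
\E\min\big(1,\Delta(\G_n,\B)/y\big)\leq Cy^{-\beta}.
\end{equation}
For $y\leq n^{2+\theta}$, use Theorem~\ref{prob} with $x=\min(\sqrt y,cn^{\theta/2})$. For larger $y$, use $\E\Delta\leq Cn^{1+\theta/2}$.

Let $0<\alpha<\beta$, and suppose that $|\Upsilon(e)-\Upsilon(e')|\leq\Delta(e,e')^\alpha$. Put
$$\Upsilon_j(e):=\inf_{e'}\{\Upsilon(e')+2^{j(\alpha-1)}\Delta(e,e')\}.$$
This function is $2^{j(\alpha-1)}$-Lipschitz, and $0\leq\Upsilon-\Upsilon_j\leq2^{j\alpha}$. So the increments of $\Upsilon_j-\Upsilon_{j+1}$ are at most $C2^{j\alpha}\min(1,\Delta/2^j)$. Summing (\ref{trunc}) over $y=2^j$ gives $|\E\Upsilon(\G_n)-\E\Upsilon(\B)|\leq C$. Kantorovich--Rubinstein duality for the cost $\Delta^\alpha$ now provides a coupling with $\E\Delta^\alpha\leq C$. \qed

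\subsection{Proof of Theorem \ref{limit}}\label{seclimit}

Now $d=1$, $P$ is uniform, $s=p+1$, and $1/q+1/q'=1$.

\paragraph{Step 1. The variational problem.}
Let $\mathbb W$ be white noise on $(0,\ell)$, and let $D$ be the Malliavin derivative. We use the following facts from \cite{Ja}. First, $\E[\Psi\,\delta\bu]=\E\langle D\Psi,\bu\rangle$. Second, for a contraction $A$ of $L^2(0,\ell)$, let $\Gamma(A)$ act as $A^{\otimes k}$ on the kernel of the $k$th chaos. This operator is Markov and contracts every $L^r$. Its adjoint is $\Gamma(A^*)$, and $D\Gamma(A)=\Gamma(A)AD$.

A \emph{test} is a variable $\Psi=G(\mathbb W(\phi_1),\dots,\mathbb W(\phi_k))$, where $\phi_i\in C_c^\infty(0,\ell)$ and $\int\phi_i=0$, such that $\Psi$ and $D\Psi$ are square integrable. With $f$ the symmetric kernel of its third chaos, put
$$\mathcal S(\Psi):=\int_0^\ell f(t,t,t)\,dt,\qquad
\mathcal N(\Psi):=\ell^{1/q}\,\|\partial_t^sD_t\Psi\|_{L^{q'}(dt\,d\PP)}.$$
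If $G\in C_b^\infty$, then $\mathcal S(\Psi)=\frac16\int\E D_t^3\Psi\,dt$. Let $\sigma(x)\in[0,\infty]$ be the least number such that
\begin{equation}\label{var}
\mathcal S(\Psi)\leq x\,\mathcal N(\Psi)+\sigma(x)\sqrt\ell\,\|\Psi\|_2\quad\text{for all $\ell>0$ and all tests }\Psi.
\end{equation}
Dilating $(0,\ell)$ by a factor $a$ multiplies $\mathcal S$, $\mathcal N$ and $\sqrt\ell$ by $a^{-1/2}$, $a^{1/2-s}$ and $a^{1/2}$. Hence $\sigma(x)=\sigma(1)x^{-1/p}$.

We shall show that the limit in the theorem is $2\Phi(\sigma(x)/2)-1$, so that $\kappa_{p,q}=\sigma(1)/2$. Theorem~\ref{prob} then implies $0<\kappa_{p,q}<\infty$.

Given $\ell$, put $m:=\lfloor\sqrt n/\ell\rfloor$ and use the variable $t=m\ell u$. The cells of $\mathcal D_m$ become \emph{boxes} of length $\ell$. We normalize both processes to have the variance of white noise in $t$.

\paragraph{Step 2. The lower bound.}
Passing to the odd part of a test preserves $\mathcal S$ and increases neither norm in (\ref{var}). Since $q'\leq2$, all three terms are continuous for the Gaussian Sobolev norm. So it suffices to consider odd $G\in C_b^\infty$.

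Evaluate $\Psi$ on the sample in each box, add the results, and divide by $\sqrt m$. Call this $\Xi$, and define $\Xi'$ likewise from the bridge. For the bridge the boxes are independent, because $\int\phi_i=0$. For the sample they are independent given the counts. By (\ref{lind}), each term then has mean $n^{-1/4}(\mathcal S(\Psi)+o(1))$. Therefore
$$\Xi\Rightarrow N\big(\mathcal S(\Psi)/\sqrt\ell,\|\Psi\|_2^2\big),\qquad\Xi'\Rightarrow N\big(0,\|\Psi\|_2^2\big).$$

Let $\mathcal E(t):=(m\ell)^{p+1/2}(\widetilde\beta_n^{(p)}-\widetilde\B^{(p)})(t/(m\ell))$. The values of the two processes at $\phi_i$ differ by $(-1)^s\int\phi_i^{(s)}\mathcal E$. If the error is at most $xn^{-(p+1)/2}$, then $\|\mathcal E\|_{L^q(dt)}\leq xn^{-1/4}(m\ell)^{1/q}$.

Expand $G$ around the Gaussian point. Since $q\geq2$, the quadratic terms in $\Xi-\Xi'$ are $O(m^{-1/2}\|\mathcal E\|_{L^2}^2)=o(1)$. For the linear terms, H\"older's inequality and the law of large numbers give $|\Xi-\Xi'|\leq x\mathcal N(\Psi)/\sqrt\ell+o_{\PP}(1)$.

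For any $z$, the failure probability is thus at least
$\PP\{\Xi>z+x\mathcal N(\Psi)/\sqrt\ell\}-\PP\{\Xi'>z\}-o(1)$.
Optimizing over $z$ and $\Psi$ gives
\begin{equation}\label{low}
\liminf_n\pi_n^{(p,q)}(xn^{-(p+1)/2})\geq2\Phi(\sigma(x)/2)-1.
\end{equation}
In particular $\sigma(x)<\infty$, by Theorem~\ref{prob} and the scaling of $\sigma$.

\paragraph{Step 3. A coupling from a finite-dimensional problem.}
From now on $\ell$ is an integer, and $h,\tau\leq1$ are powers of $\frac12$. Let $\Pi_\tau$ be the projection of $L^2(0,\ell)$ onto the piecewise polynomials of degree at most $p$ on the mesh $\tau$. Put
$$\bH_\tau:=\frac16\int_0^\ell:\!(\Pi_\tau\mathbb W)(t)^3\!:dt,\qquad\text{so that}\quad\|\bH_\tau\|_2\leq C\sqrt\ell/\tau,$$
where the colons denote the Wick power.

Let $\mathcal V$ be the range of $\Pi_h$, with its standard Gaussian measure, and let $\mathcal V_0:=\mathcal V\ominus\mathcal P$. Let $\mathcal U$ be the convex set of fields $\bu\in C_b^\infty(\mathcal V;\mathcal V_0)$ with $\|\I^s\bu\|_{L^q(dt\,d\PP)}\leq x\ell^{1/q}$. Define
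$$\sigma_{\ell,h}:=\ell^{-1/2}\inf_{\bu\in\mathcal U}\|\bH_h-\delta\bu\|_2 .$$

Fix $\bu\in\mathcal U$ and apply the construction of Subsection~\ref{construction}. Split each box into $k=\ell/h$ cells, using the field $\sqrt\ell\,\bu$. For this split $H_J^+=\sqrt\ell\,\bH_h$ and $T_J\sim\ell\sqrt n$. On cells of length $2^{-j}\leq h$, use the standard field of radius $4(j+1)$. By (\ref{gen}), all terms of $\log L$ other than those of the first split have, together, a negative part of mean at most $C(\ell^{-1}+h)$.

For the first split, condition on $(Y_J)_{J\in\mathcal D_m}$ and on the event that all $|W_J|\leq\lambda$. The terms are then independent and uniformly small, and
$$b_J=T_J^{-1/2}\int g_J\,d\bar\nu_{Y_J}+\frac1{2T_J}\operatorname{Var}_{\bar\nu_{Y_J}}(g_J)+O(T_J^{-3/2}n^{o(1)}).$$
By Lemmas~\ref{split}(a) and~\ref{fluct}, $\sum_JT_J^{-1}\operatorname{Var}_{\bar\nu_{Y_J}}(g_J)$ converges in probability to
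$$\widetilde\sigma^2:=\ell^{-1}\big\|\bH_h-\E[\bH_h\mid y]-\delta\bu\big\|_2^2\leq\ell^{-1}\|\bH_h-\delta\bu\|_2^2.$$
The contribution of the first split therefore converges in law to $N(-\widetilde\sigma^2/2,\widetilde\sigma^2)$. The function $(1-e^z)_+$ is decreasing and $1$-Lipschitz, and its mean under this law is $2\Phi(\widetilde\sigma/2)-1$. So success fails with probability at most $2\Phi(\widetilde\sigma/2)-1+C(\ell^{-1}+h)+o(1)$.

One adjustment is needed, since the bound (\ref{dip}) is large for long boxes. For each point $x_e$ between two boxes, let $\tilde a_e$ be the dipole between the two adjacent cells of length $h$. Its $y$-component is the dipole $a_e$ used in the initial rounding. Subtract the $w$-component of $\sum\eps_e\tilde a_e$ from the first detail vectors $W_J'$ of the bridge.

This shift depends only on $(Y_J')_{J\in\mathcal D_m}$, and its squared norm is at most $Cm/(h\sqrt n)\leq C/(h\ell)$. The law of the shifted process is thus within total variation $C(h\ell)^{-1/2}$ of that of a bridge. We may therefore couple it with a true bridge, from which it differs with at most this probability.

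We now evaluate the error of the shifted process at $f=(u-\cdot)_+^p/p!$, in units of $n^{-(p+1)/2}$. All dipoles of the first two stages are now on the mesh $h$, so by (\ref{dip}) they contribute $O(h^p)$. By (\ref{det}) and (\ref{tail}), the finer splits contribute $O(\sqrt h)+o(1)$. The remaining terms of (\ref{move}) affect only the box $J$ that contains $u$, since $f$ is a polynomial on the other boxes. They contribute $(\I^s\bu(Z_J))(t)+o(1)$.

The $L^q[0,1]$ norm of this last function is at most $x+o_{\PP}(1)$. This follows from Lemma~\ref{fluct} if $q<\infty$, and holds pointwise if $q=\infty$. We have proved that
\begin{equation}\label{up}
\limsup_n\pi_n^{(p,q)}\big((x+C\sqrt h)n^{-(p+1)/2}\big)\leq2\Phi(\sigma_{\ell,h}/2)-1+C\big(h+(h\ell)^{-1/2}\big).
\end{equation}

\paragraph{Step 4. The two bounds agree.}
Since $\sigma$ is continuous, (\ref{low}) and (\ref{up}) give the limit once we show that
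\begin{equation}\label{dual}
\limsup_{h\to0}\limsup_{\ell\to\infty}\sigma_{\ell,h}\leq\sigma(x).
\end{equation}
Constants may now depend on $x$.

We first show that small scales contribute little. For $\Psi$ with square integrable derivative, put
$$\mathcal M(\Psi):=\sup_\tau\tau^{-s}\,\E\int|(\Pi_{\tau/2}-\Pi_\tau)D\Psi|\,dt.$$
We claim that, for $\tau'<\tau$,
\begin{equation}\label{trace}
|\E\Psi(\bH_{\tau'}-\bH_\tau)|\leq C\sqrt\tau\,\big(\mathcal M(\Psi)+\sqrt\ell\,\|D\Psi\|_2\big).
\end{equation}
By (\ref{vJ}), $\bH_{\tau/2}-\bH_\tau=\delta\bv$, where $\bv$ lies in the range of $\Pi_{\tau/2}-\Pi_\tau$ and $\E|\tau\bv(t)|^8\leq C$. Thus $\E[\Psi\delta\bv]=\E\int\bv\,(\Pi_{\tau/2}-\Pi_\tau)D\Psi\,dt$. The part where $|\bv|\leq\tau^{-3/2}$ is at most $\tau^{s-3/2}\mathcal M(\Psi)$. The other part is at most $C\sqrt{\tau\ell}\,\|D\Psi\|_2$, by the Cauchy--Schwarz inequality. Since $s\geq2$, summation over dyadic scales proves (\ref{trace}).

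We may assume $\sigma_{\ell,h}>0$. Take the element of least norm in the closure of $\bH_h-\delta\mathcal U$, and rescale it to a variable $\Psi_0$ with $\|\Psi_0\|_2=\sqrt\ell$. The projection theorem gives
\begin{equation}\label{sep}
\E[\Psi_0\bH_h]-M\geq\ell\sigma_{\ell,h},\qquad\text{where}\quad M:=\sup_{\bu\in\mathcal U}\E[\Psi_0\delta\bu]\geq0.
\end{equation}

We turn $\Psi_0$ into a test in two stages. First, for $\frac12\leq\rho<1$, let $\Psi_1:=\Gamma(\rho)\Psi_0$. Then $\|D\Psi_1\|_2\leq C_\rho\sqrt\ell$ and $\E[\Psi_1\bH_h]=\rho^3\E[\Psi_0\bH_h]$. Since $\Gamma(\rho)$ preserves $\mathcal U$, we have $\E\langle D\Psi_1,\bu\rangle=\rho\,\E[\Psi_0\,\delta\Gamma(\rho)\bu]\leq M$ on $\mathcal U$. By truncation and smoothing, this extends to measurable fields. Hence, for every random function $\psi\perp\mathcal P$ in $L^q(dt\,d\PP)$,
\begin{equation}\label{pair}
x\ell^{1/q}\,\E\langle D\Psi_1,\psi\rangle\leq M\|\I^s\Pi_h\psi\|_q\leq M\big(\|\I^s\psi\|_q+Ch^s\|\psi\|_q\big),
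\end{equation}
with norms in $L^q(dt\,d\PP)$. The second inequality holds because $\psi-\Pi_h\psi$ is orthogonal to $\mathcal P$ on each cell.

For $\tau>h$, apply (\ref{pair}) to $\psi=(\Pi_{\tau/2}-\Pi_\tau)g$ with $|g|\leq1$, for which $|\I^s\psi|\leq C\tau^s$. This gives $\mathcal M(\Psi_1)\leq CM$, since the terms with $\tau\leq h$ vanish. Now use (\ref{trace}) with $\rho=\frac12$ and a small fixed $\tau$. We get $\E[\Psi_0\bH_h]\leq M/2+C\ell$ for all small $h$. With (\ref{sep}), this yields
\begin{equation}\label{apriori}
M\leq\E[\Psi_0\bH_h]\leq C\ell.
\end{equation}

For the second stage, let $\eta_a=a^{-1}\eta_1(\cdot/a)$ be a smooth even probability density supported in $[-a,a]$, with $h\leq a\leq1$. Let $\chi\in C_c^\infty(1,\ell-1)$ take values in $[0,1]$, equal $1$ on $[\sqrt\ell,\ell-\sqrt\ell]$, and have derivatives of every positive order $O(\ell^{-1/2})$. Define
$$A\phi:=\chi\cdot\Big(\eta_a*\phi-\frac{\int\chi\,(\eta_a*\phi)}{\int\chi}\Big),\qquad\Psi_2:=\Gamma(A)\Psi_1.$$
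The operator $A$ is a contraction, and its values are smooth, compactly supported and of integral zero. So $\Psi_2$ is a test, with $\|\Psi_2\|_2\leq\sqrt\ell$ and $\|D\Psi_2\|_2\leq C_\rho\sqrt\ell$.

The function $\partial^sA\phi$ differs from $\chi\,\partial^s(\eta_a*\phi)$ by at most $C_a\ell^{-1/2}\|\phi\|_2$ in $L^2$. Also $\ell^{1/q}\|\cdot\|_{q'}\leq\sqrt\ell\,\|\cdot\|_2$. Applying (\ref{pair}) to $\psi=\partial^s(\eta_a*(\chi g))$ with $\|g\|_q\leq1$, we obtain
\begin{equation}\label{N2}
x\,\mathcal N(\Psi_2)\leq\big(1+C(h/a)^s\big)M+C_{a,\rho}\sqrt\ell.
\end{equation}

Taylor's formula gives $\mathcal M(\Psi_2)\leq C\mathcal N(\Psi_2)$, and $\mathcal S(\Psi_2)=\lim_{\tau'\to0}\E[\Psi_2\bH_{\tau'}]$. Apply (\ref{trace}) to both $\Psi_1$ and $\Psi_2$. For $\tau>h$ and large $\ell$,
\begin{equation}\label{S2}
|\mathcal S(\Psi_2)-\E[\Psi_1\bH_h]|\leq C_\rho\sqrt\tau\,\ell+\sqrt\ell\,\|\Gamma(A^*)\bH_\tau-\bH_\tau\|_2.
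\end{equation}

The kernel of $\bH_\tau$ is a sum of tensors, each supported on the cube of one cell. Apply $A^*$ to one variable at a time, and use orthogonality in the other two. This gives
$$\|\Gamma(A^*)\bH_\tau-\bH_\tau\|_2^2\leq C_\tau\sum_\phi\|A^*\phi-\phi\|_2^2,$$
where $\phi$ runs through the orthonormal polynomials of the cells of length $\tau$. For all but $O_\tau(\sqrt\ell)$ of them, $\|A^*\phi-\phi\|_2\leq\|\eta_a*\phi-\phi\|_2+C\ell^{-1/2}$. The last term of (\ref{S2}) is therefore at most $(\epsilon_\tau(a)+o(1))\ell$ as $\ell\to\infty$, where $\epsilon_\tau(a)\to0$ as $a\to0$.

Insert (\ref{sep}) and (\ref{apriori})--(\ref{S2}) into (\ref{var}) for $\Psi_2$. We find
$$\limsup_{\ell\to\infty}\sigma_{\ell,h}\leq\sigma(x)+C(1-\rho)+C_\rho\sqrt\tau+\epsilon_\tau(a)+C(h/a)^s.$$
Letting $h\to0$, $a\to0$, $\tau\to0$ and $\rho\to1$, in this order, proves (\ref{dual}).

\paragraph{Step 5. The constant for $q=2$.}
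Projection on the third chaos preserves $\mathcal S$ and increases neither norm in (\ref{var}). So let $\Psi$ lie in this chaos, with kernel $f$. Then $\|\Psi\|_2^2=6\|f\|_2^2$ and $\mathcal N(\Psi)^2=6\ell\sum_i\|\partial_i^sf\|_2^2$.

On the plane $\omega_1+\omega_2+\omega_3=0$, put $d\nu:=d\omega_1d\omega_2/(24\pi^2)$ and $\Omega:=\sum_i\omega_i^{2s}$. Let $\mathsf k$ be six times the Fourier transform of $(a,b)\mapsto\int f(t+a,t+b,t)\,dt$. Fourier inversion, Plancherel's identity and the Cauchy--Schwarz inequality in $t$ give
\begin{equation}\label{four}
\mathcal S(\Psi)=\int\mathsf k\,d\nu,\qquad\ell\|\Psi\|_2^2\geq\int|\mathsf k|^2d\nu,\qquad\mathcal N(\Psi)^2\geq\int\Omega|\mathsf k|^2d\nu.
\end{equation}

These inequalities are asymptotically equalities, as $\ell\to\infty$, for $f=\ell^{-1}\partial_1\partial_2\partial_3(g\,\chi^{\otimes3})$. Here $g$ is any smooth symmetric function that is invariant under diagonal translations and compactly supported modulo them. Approximating $g\,\chi^{\otimes3}$ by finite sums of tensor products shows that such $f$ are limits of kernels of tests. Since $\omega_1\omega_2\omega_3\neq0$ almost everywhere, the limiting functions $\mathsf k$ approximate every real, even and symmetric element of $L^2((1+\Omega)d\nu)$. Moreover $\int\mathsf k\,d\nu$ is continuous on this space.

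For $\gamma>0$, write $1=(1+\gamma\Omega)^{-1}+\gamma\Omega(1+\gamma\Omega)^{-1}$ in the first integral of (\ref{four}), and apply the Cauchy--Schwarz inequality to each part. Equality holds for $\mathsf k=(1+\gamma\Omega)^{-1}$. Hence $\sigma$ is given parametrically by
$$x^2=\int\frac{\gamma^2\Omega\,d\nu}{(1+\gamma\Omega)^2}=B\gamma^{p/s},\qquad
\sigma(x)^2=\int\frac{d\nu}{(1+\gamma\Omega)^2}=pB\gamma^{-1/s},$$
where $B:=A_p/(24\pi s^2\sin(\pi/s))$. To evaluate the integrals we used $\nu\{\Omega\leq t\}=A_pt^{1/s}/(24\pi^2)$ and the beta integral. Thus $\sigma(1)^2=pB^{(p+1)/p}$, which is the stated formula.

For $p=1$, the identity $u^4+v^4+(u+v)^4=2(u^2+uv+v^2)^2$ gives $A_1=2\pi/\sqrt6$. Therefore $\kappa_{1,2}=1/(96\sqrt6)$. \qed

\end{document}
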